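\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cl}{\mathcal{C}_\lambda}
\newcommand{\Ber}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Stochastic output feedback MPC with only a lower bound\\ on the packet arrival probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers model predictive control (MPC) of a linear system with randomly lost measurements, a discounted quadratic cost and a discounted second moment constraint. Only a lower bound $\lambda$ on the conditional arrival probability is known. We assume stabilisability and detectability, and that a mean-square stable observer and a strictly feasible policy exist for Bernoulli arrivals with probability $\lambda$. For every discount factor $\beta\in(0,1)$, we construct a recursively feasible controller that satisfies the constraint and keeps the state mean-square bounded under every loss process that respects the bound and is independent of the noise. Its cost is compared with that of the best affine policy (the best causal policy, if the noise is Gaussian) designed with full knowledge of the loss law. For this comparison the losses come from a stationary, irreducible and aperiodic finite Markov chain, the disturbance excites all modes, the threshold is proportional to $T=1/(1-\beta)$, and the constraint is active and strictly feasible in steady state. As $T\to\infty$, the excess cost is at most $\kappa\log T+O(1)$ if the filter covariance has bounded moments of some order $q>2$, and it is $O(T^{2-q})$ if $1<q<2$. A local minimax lower bound with the same explicit constant $\kappa$ holds when the arrival probability stays strictly above $\lambda$. Scalar systems show that no equally robust controller can reduce the exponent $2-q$.
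\end{abstract}

\section{Introduction}\label{sec:intro}
Feedback loops are increasingly closed over wireless links that drop part of the sensor data. A minimum quality of service may be specified for such a link, but its actual loss statistics are rarely known, and losses often occur in bursts. This matters when the controller has to meet a constraint in expectation. An optimistic loss model leads to constraint violation, and a pessimistic one wastes control effort at every sampling instant.

Estimation over lossy links is well understood when the loss law is given. \citet{sinopoli} show that the mean error covariance of the Kalman filter is bounded above a critical arrival probability. \citet{kar} establish convergence of the covariance in distribution, and \citet{mo} show that its tail can follow a power law. For control, \citet{schenato} prove a separation principle without constraints, and \citet{mishra} treat hard input bounds for Lyapunov stable systems.

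Unknown loss laws have mostly been studied without constraints, for example by \citet{gatsis} and \citet{zhang}, who estimate a Bernoulli parameter from channel samples. \citet{schuurmans} give a distributionally robust MPC scheme that learns the transition probabilities of a Markov jump system while satisfying chance constraints. When the plant rather than the channel is unknown, \citet{hutchinson} obtain square-root regret for chance-constrained linear quadratic control. In online resource allocation with independent requests, repeatedly re-solving with the remaining budget gives logarithmic or nearly logarithmic regret \citep{jasin,liye,bray}.

The closest work is that of \citet{ycg}, referred to below as YCG, which builds on the threshold update of \citet{ygc}. For Bernoulli losses with a known probability, YCG prove recursive feasibility and satisfaction of a discounted constraint (Theorem~7), and they bound the closed loop cost by the initial predicted cost (Corollary~8). If the probability is misspecified, their constraint bound acquires a term proportional to the error (Theorem~13). Their stability result for a fixed discount factor (Theorem~9) bounds the average cost, and it needs a condition on that factor and a sure bound on the error covariance.

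This paper treats the same control problem with a different controller, which knows only a lower bound $\lambda$ on the arrival probability. We obtain the following results.
\begin{itemize}
\item Recursive feasibility and exact constraint satisfaction hold for all loss processes that are independent of the noise and have conditional arrival probability at least $\lambda$. The closed loop is also mean-square bounded, whatever the discount factor (Theorem~\ref{thm:main}). Under Assumption~\ref{as:basic}, it is enough that the problem is strictly feasible for Bernoulli arrivals with probability $\lambda$.
\item For Markov channels, under Assumptions~\ref{as:basic}--\ref{as:scale}, we bound the excess over the optimal cost for a known channel as $T=1/(1-\beta)\to\infty$. The bound is $\kappa\log T+O(1)$ or $O(T^{2-q})$, according to whether the error covariance has bounded moments of order $q>2$ or $q\in(1,2)$ (Theorem~\ref{thm:upper}). The second condition always holds for some $q$.
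\item The constant $\kappa$ is also a local minimax lower bound at channels whose arrival probability exceeds $\lambda$ (Theorem~\ref{thm:lower}). The exponent $2-q$ cannot be reduced, even for scalar systems, by any admissible policy that meets the constraint on the whole class of channels (Theorem~\ref{thm:scalar}).
\end{itemize}

Several ingredients are borrowed. The supermartingale argument for the threshold follows \citet{ygc} and YCG. Scalarisation by a Lagrange multiplier is classical \citep{lim}, and checking a proposed input against a backup policy is the idea of a predictive safety filter \citep{wabersich}. Our threshold correction is a one-period hedge, as in binomial option pricing \citep{cox}. Re-solving, and its analysis up to an exit time, come from the allocation literature cited above. The logarithmic lower bound adapts the van Trees argument \citep{gill}, used in adaptive control by \citet{ziemann}, with perturbations of a Markov chain as in \citet{greenwood}.

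Section~\ref{sec:problem} states the problem and Section~\ref{sec:design} constructs the controller. Constraint satisfaction and stability are proved in Section~\ref{sec:closed}, and the cost bounds in Section~\ref{sec:cost}. Sections~\ref{sec:lower} and~\ref{sec:example} contain the lower bounds, and Section~\ref{sec:conclusion} concludes.

\textit{Notation}: We write $\|x\|_Q^2:=x^\top Qx$, $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable, and $\preceq$ for the semidefinite order. The letters $c>0$ and $\rho\in(0,1)$ denote constants that may change from line to line. They never depend on time indices. From Section~\ref{sec:cost} onwards, neither they nor the constants in $O(\cdot)$ depend on $\beta$ or on the policy.

\section{Problem description}\label{sec:problem}
\subsection{System model and feedback information}
Consider the system
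\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad y_k=Cx_k+v_k,\qquad z_k=\gamma_ky_k ,
\end{equation}
where $\gamma_k\in\{0,1\}$ and the controller receives $(z_k,\gamma_k)$ before applying $u_k$. The sequences $\{w_k\}$ and $\{v_k\}$ are i.i.d.\ with zero mean and covariances $\Sigma_w\succeq0$ and $\Sigma_v\succ0$. The initial state has mean $\hat x_0$ and covariance $\Sigma_0$. These three sources of noise are mutually independent and their distributions are otherwise arbitrary. Let $W:=D\Sigma_wD^\top$.

A \emph{channel} is a process $\{\gamma_k\}$ adapted to a filtration $\{\G_k\}$ that is independent of the noise. We write
\[
\EE_k\{\cdot\}:=\EE\{\cdot\mid\G_{k-1}\},\qquad \EE_\gamma\{\cdot\}:=\EE\{\cdot\mid\G_\infty\},
\]
so that $\EE_\gamma$ averages over the noise only. For a given $\lambda\in(0,1]$, the class $\Cl$ consists of all channels with
\[
\EE_k\{\gamma_k\}\geq\lambda\quad\text{for all }k .
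\]
The designer knows only that the channel belongs to $\Cl$. The i.i.d.\ channel with arrival probability $p$ is denoted $\Ber(p)$.

\subsection{Optimal control problem}
Given $Q\succeq0$, $R\succ0$, $H$, $\epsilon>0$ and $\beta\in(0,1)$, the problem is
\begin{equation}\label{eq:problem}
\min\ J:=\sum_{k=0}^\infty\beta^k\EE\{\|x_k\|_Q^2+\|u_k\|_R^2\}
\qquad\text{s.t.}\qquad G:=\sum_{k=0}^\infty\beta^k\EE\{\|Hx_k\|^2\}\leq\epsilon .
\end{equation}
We set $T:=1/(1-\beta)$. A policy is \emph{admissible} if $u_k$ is affine in $z_0,\dots,z_k$, with coefficients that are arbitrary functions of $\gamma_0,\dots,\gamma_k$. If the noise, including $x_0$, is Gaussian, we also admit all square integrable functions of $\{(z_i,\gamma_i)\}_{i\le k}$. The optimal value of \eqref{eq:problem} over admissible policies, for the actual channel, is denoted $J^*$. We call $J-J^*$ the \emph{regret}.

\begin{assumption}\label{as:basic}
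(i) $(A,B)$ is stabilisable and $(A,Q^{1/2})$ is detectable. (ii) For some gain $M$, the system $\xi_{k+1}=A(I-\gamma_kMC)\xi_k$ is mean-square stable on the channel $\Ber(\lambda)$.
\end{assumption}

Assumption~\ref{as:basic} is in force throughout. Choose $E$ so that $A-EQ^{1/2}$ is Schur, and regard $EQ^{1/2}x_k+Bu_k+Dw_k$ as the input of this stable system. Young's convolution inequality then gives, for every policy and with $c$ independent of $\beta$,
\begin{equation}\label{eq:detect}
\sum_{k=0}^\infty\beta^k\EE\{\|x_k\|^2\}\le c\,(J+T).
\end{equation}

\section{Controller design}\label{sec:design}
\subsection{State estimation and second moments}
For $\Sigma\succeq0$ and $\gamma\in\{0,1\}$, let
\[
\mathcal P_\gamma(\Sigma):=\Sigma-\gamma\Sigma C^\top(C\Sigma C^\top+\Sigma_v)^{-1}C\Sigma,\qquad
\mathcal R_\gamma(\Sigma):=A\mathcal P_\gamma(\Sigma)A^\top+W .
\]
For every gain $M$ we have
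\begin{equation}\label{eq:joseph}
\mathcal P_\gamma(\Sigma)\preceq(I-\gamma MC)\Sigma(I-\gamma MC)^\top+\gamma M\Sigma_vM^\top ,
\end{equation}
with equality for the Kalman gain. Hence $\mathcal P_\gamma$ and $\mathcal R_\gamma$ are monotone and concave in $\Sigma$, and they are nonincreasing in $\gamma$. The filter is
\begin{gather*}
\tilde x_k=\hat x_k+\zeta_k,\qquad \zeta_k=\gamma_k\Sigma_kC^\top(C\Sigma_kC^\top+\Sigma_v)^{-1}(y_k-C\hat x_k),\qquad \hat x_{k+1}=A\tilde x_k+Bu_k,\\
P_k=\mathcal P_{\gamma_k}(\Sigma_k),\qquad \Sigma_{k+1}=\mathcal R_{\gamma_k}(\Sigma_k).
\end{gather*}
Conditionally on $\G_\infty$ this is a standard time-varying Kalman filter. Thus $x_k-\tilde x_k$ and $\zeta_k$ do not depend on the policy, and their covariances are $P_k$ and $\Sigma_k-P_k$. Under an admissible policy, $\zeta_k$ is orthogonal to $\hat x_k$ and $x_k-\tilde x_k$ is orthogonal to $(\tilde x_k,u_k)$. In particular, for any $K$ and $\Lambda\succeq0$,
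\begin{equation}\label{eq:orth}
\EE_\gamma\{\|u_k-Kx_k\|_\Lambda^2\}=\EE_\gamma\{\|u_k-K\tilde x_k\|_\Lambda^2\}+\tr(K^\top\Lambda KP_k).
\end{equation}

Our controller has the form $u_k=L_k\tilde x_k$, with $L_k$ a function of $\gamma_0,\dots,\gamma_k$. It is therefore admissible, and it can compute $\Pi_k:=\EE_\gamma\{x_kx_k^\top\}$ and $X_k:=\EE_\gamma\{\tilde x_k\tilde x_k^\top\}$ from $\Pi_0=\hat x_0\hat x_0^\top+\Sigma_0$ and
\begin{equation}\label{eq:moments}
X_k=\Pi_k-P_k,\qquad \Pi_{k+1}=(A+BL_k)X_k(A+BL_k)^\top+AP_kA^\top+W .
\end{equation}
We write $g_k:=\tr(H\Pi_kH^\top)$, so that $G=\sum_k\beta^k\EE\{g_k\}$.

\begin{lem}\label{lem:drift}
There exist $c$, $\rho$ and $q>1$ such that, for every channel in $\Cl$ and all $k\ge t$,
\[
\EE_t\{\|\Sigma_k\|\}\le c(1+\rho^{k-t}\|\Sigma_t\|),\qquad \EE\{\|\Sigma_k\|^q\}\le c .
\]
\end{lem}
\begin{proof}
By Assumption~\ref{as:basic}(ii) there is $\Xi\succeq I$ with
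$\lambda(A-AMC)^\top\Xi(A-AMC)+(1-\lambda)A^\top\Xi A\preceq\rho\Xi$. Since $\mathcal R_1\preceq\mathcal R_0$, we have $\EE_k\{\Sigma_{k+1}\}\preceq\lambda\mathcal R_1(\Sigma_k)+(1-\lambda)\mathcal R_0(\Sigma_k)$. By \eqref{eq:joseph}, $\phi_k:=\tr(\Xi\Sigma_k)$ therefore satisfies
\begin{equation}\label{eq:drift}
\EE_k\{\phi_{k+1}\}\le\rho\phi_k+c ,
\end{equation}
which gives the first bound. Also $\phi_{k+1}\le c(1+\phi_k)$, so $\EE_k\{\phi_{k+1}^q\}\le c^{q-1}(1+\phi_k)^{q-1}(\rho\phi_k+c)$. If $q>1$ is such that $c^{q-1}\rho<1$, the right side is at most $\rho'\phi_k^q+c'$ for some $\rho'<1$ and $c'$. This gives the second bound.
\end{proof}

\subsection{Controller parameterisation}
The controller combines target gains, which determine performance, with backup gains, which secure feasibility.

\textit{Target gains.} For $\nu\ge0$, let $S_\nu$ be the stabilising solution of the undiscounted Riccati equation with weights $Q+\nu H^\top H$ and $R$. Define
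\[
\Lambda_\nu:=R+B^\top S_\nu B,\quad K_\nu:=-\Lambda_\nu^{-1}B^\top S_\nu A,\quad \Phi_\nu:=A+BK_\nu,\quad \Gamma_\nu:=K_\nu^\top\Lambda_\nu K_\nu ,
\]
so that, for all $x$ and $u$,
\begin{equation}\label{eq:square}
\|x\|_Q^2+\|u\|_R^2+\nu\|Hx\|^2+\|Ax+Bu\|_{S_\nu}^2=\|x\|_{S_\nu}^2+\|u-K_\nu x\|_{\Lambda_\nu}^2 .
\end{equation}
Setting $u=0$ gives $\Gamma_\nu=Q+\nu H^\top H+A^\top S_\nu A-S_\nu$. As $\Phi_\nu$ is Schur, all these matrices are smooth in $\nu$ by the implicit function theorem. With a prime denoting the derivative in $\nu$,
\begin{equation}\label{eq:deriv}
\begin{aligned}
S_\nu'&=H^\top H+\Phi_\nu^\top S_\nu'\Phi_\nu, &\qquad \Lambda_\nu K_\nu'&=-B^\top S_\nu'\Phi_\nu,\\
\Gamma_\nu'&=A^\top S_\nu'A-\Phi_\nu^\top S_\nu'\Phi_\nu, & S_\nu''&=\Phi_\nu^\top S_\nu''\Phi_\nu-2K_\nu'^\top\Lambda_\nu K_\nu' .
\end{aligned}
\end{equation}
Let
\[
d(\nu,P):=\tr(S_\nu W)+\tr(\Gamma_\nu P).
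\]
Whenever $L_k=K_\nu$, equations \eqref{eq:moments} and \eqref{eq:deriv} give
\begin{equation}\label{eq:g}
g_k=d'(\nu,P_k)+\tr\bigl(S_\nu'(\Pi_k-\Pi_{k+1})\bigr).
\end{equation}
Thus $d'(\nu,P)$ is the long-run average of $g_k$ under the gain $K_\nu$ when the average of $P_k$ is $P$.

\textit{Backup gains.} A \emph{certificate} consists of matrices $F_k$, $Z_k\succeq0$, $\Theta_k\succ0$ and monotone functions $V_k(\Sigma)\geq0$, for $k\geq0$. They must be independent of $k$ from some time $N$ onwards, with $A+BF_N$ Schur, and satisfy
\begin{align}
\|Hx\|^2+\beta\|Ax+Bu\|_{Z_{k+1}}^2&\le\|x\|_{Z_k}^2+\|u-F_kx\|_{\Theta_k}^2 &&\forall x,u,\label{eq:certa}\\
\lambda V_k^1(\Sigma)+(1-\lambda)V_k^0(\Sigma)&\le V_k(\Sigma)&&\forall\Sigma\succeq0,\label{eq:certb}
\end{align}
where
\[
V_k^\gamma(\Sigma):=\tr\bigl(F_k^\top\Theta_kF_k\mathcal P_\gamma(\Sigma)\bigr)+\beta\tr(Z_{k+1}W)+\beta V_{k+1}(\mathcal R_\gamma(\Sigma)).
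\]
Note that $V_k^1\le V_k^0$. The certificate is \emph{initially feasible} if
\begin{equation}\label{eq:init}
\tr(Z_0\Pi_0)+V_0(\Sigma_0)\le\epsilon .
\end{equation}

The \emph{standard certificate} with parameters $\nu>0$ and $N\ge0$ is defined as follows. For $k\ge N$, take $(F_k,Z_k,\Theta_k)=(K_\nu,S_\nu/\nu,\Lambda_\nu/\nu)$, which satisfies \eqref{eq:certa} by \eqref{eq:square}. For $k<N$, proceed backwards by completing the square:
\begin{equation}\label{eq:back}
\nu^{-1}(\|x\|_Q^2+\|u\|_R^2)+\|Hx\|^2+\beta\|Ax+Bu\|_{Z_{k+1}}^2=\|x\|_{Z_k}^2+\|u-F_kx\|_{\Theta_k}^2 .
\end{equation}
Finally let
\begin{equation}\label{eq:V}
V_k(\Sigma):=\sum_{i=k}^\infty\beta^{i-k}\,\EE\{\tr(F_i^\top\Theta_iF_iP_i)+\beta\tr(Z_{i+1}W)\},
\end{equation}
where the filter starts from $\Sigma_k=\Sigma$ and runs on $\Ber(\lambda)$. This function is finite by Lemma~\ref{lem:drift}, is monotone, and satisfies \eqref{eq:certb} with equality.

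\begin{prop}\label{prop:feas}
Let $\beta\in(0,1)$. If some admissible policy has $J<\infty$ and $G<\epsilon$ on $\Ber(\lambda)$, then there is an initially feasible standard certificate.
\end{prop}
\begin{proof}
Choose $\nu$ with $G+J/\nu<\epsilon$. Evaluate \eqref{eq:back} along this policy on $\Ber(\lambda)$, take expectations, and sum over $k<N$ with weights $\beta^k$. By \eqref{eq:orth},
\[
\tr(Z_0\Pi_0)+V_0(\Sigma_0)\le G+J/\nu+\beta^N\EE\{\|x_N\|_{S_\nu/\nu}^2+V_N(\Sigma_N)\}.
\]
The last term vanishes as $N\to\infty$, by \eqref{eq:detect} and Lemma~\ref{lem:drift}.
\end{proof}

\subsection{Controller implementation}\label{sec:impl}
Fix a certificate, a number $\bar\nu>0$, and a constant $\bar c\geq\|\Theta_k^{1/2}(K_\nu-F_k)\|^2$ for all $k$ and all $\nu\in[0,\bar\nu]$. Let $\mu_0:=\epsilon$, $X_0^\circ:=X_0$, $\hat P_0:=0$ and $\hat P_k:=k^{-1}\sum_{i<k}P_i$. At time $k$ the controller performs four steps.
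\begin{enumerate}[(i)]
\item \emph{Multiplier.} If $k$ is not a perfect square, set $\nu_k:=\nu_{k-1}$. At $k=0,1,4,9,\dots$, set $\nu_k:=0$ if $d'(0,\hat P_k)\le\mu_k/T$. Failing that, set $\nu_k:=\bar\nu$ if $d'(\bar\nu,\hat P_k)\ge\mu_k/T$. Otherwise find by bisection a solution $\nu_k\in(0,\bar\nu)$ of
\begin{equation}\label{eq:root}
d'(\nu_k,\hat P_k)=\mu_k/T .
\end{equation}
\item \emph{Threshold.} Compute
\begin{align}
\iota_k&:=\max\{0,\ \tr(Z_k\Pi_k)+V_k^0(\Sigma_k)-\mu_k\},\qquad \tilde\mu_k:=\mu_k+(1-\gamma_k/\lambda)\,\iota_k,\label{eq:hedge}\\
r_k&:=\min\{\tilde\mu_k-\tr(Z_k\Pi_k)-V_k^{\gamma_k}(\Sigma_k),\ \bar c\tr(X_k^\circ)\}.\label{eq:margin}
\end{align}
\item \emph{MPC optimisation.} Apply $u_k=L_k\tilde x_k$, where $L_k$ solves
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_L\ &\tr\bigl((L-K_{\nu_k})^\top\Lambda_{\nu_k}(L-K_{\nu_k})X_k\bigr)\\
\text{s.t. }\ &\tr\bigl((L-F_k)^\top\Theta_k(L-F_k)X_k\bigr)\le r_k .
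\end{aligned}
\end{equation}
The solution $L_k=K_{\nu_k}$ is selected whenever it is feasible.
\item \emph{Update.} Set $\mu_{k+1}:=(\tilde\mu_k-g_k)/\beta$ and, once $\gamma_{k+1}$ is known,
$X_{k+1}^\circ:=\Phi_{\nu_k}X_k^\circ\Phi_{\nu_k}^\top+\Sigma_{k+1}-P_{k+1}$.
\end{enumerate}

Problem \eqref{eq:mpc} is convex and has one quadratic constraint. Up to a constant, its objective is the one-step predicted cost with terminal weight $S_{\nu_k}$. It does not involve $z_k$, so it can be solved in advance for both values of $\gamma_k$. In \eqref{eq:hedge}, $\iota_k$ is the shortfall that a lost packet would cause. The shortfall is covered if the packet is lost, and a premium computed at the worst-case odds is charged if it arrives. The matrix $X_k^\circ$ is the second moment that the target gains alone would produce, and its role in \eqref{eq:margin} is to enforce stability.

\section{Closed loop properties}\label{sec:closed}
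\begin{thm}\label{thm:main}
Let Assumption~\ref{as:basic} hold, let $\beta\in(0,1)$, and let the certificate satisfy \eqref{eq:init}. Then, for every channel in $\Cl$, problem \eqref{eq:mpc} is feasible at all times and the closed loop system satisfies
\[
\sum_{k=0}^\infty\beta^k\EE\{\|Hx_k\|^2\}\le\epsilon,\qquad\qquad \sup_{k\ge0}\EE\{\|x_k\|^2+\|u_k\|^2\}\le c .
\]
The constant $c$ is the same for all channels in $\Cl$. It depends on $\beta$ and $\epsilon$ only through the choice of $F_k$, $\Theta_k$, $\bar\nu$ and $\bar c$.
\end{thm}
\begin{proof}
\emph{Feasibility.} We show by induction that
\begin{equation}\label{eq:inv}
\mu_k\ge\tr(Z_k\Pi_k)+V_k(\Sigma_k).
\end{equation}
For $k=0$ this is \eqref{eq:init}. Suppose that it holds at time $k$. If $\gamma_k=0$ or $\iota_k=0$, then $\tilde\mu_k\ge\tr(Z_k\Pi_k)+V_k^0(\Sigma_k)$. If $\gamma_k=1$ and $\iota_k>0$, then \eqref{eq:inv} and \eqref{eq:certb} give
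\[
\lambda\tilde\mu_k=\mu_k-(1-\lambda)\bigl(\tr(Z_k\Pi_k)+V_k^0(\Sigma_k)\bigr)\ge\lambda\bigl(\tr(Z_k\Pi_k)+V_k^1(\Sigma_k)\bigr).
\]
In all cases $r_k\ge0$, so $L=F_k$ is feasible. The minimum is attained because the problem depends only on $LX_k^{1/2}$, which ranges over a compact set. Applying $\EE_\gamma$ to \eqref{eq:certa}, and using \eqref{eq:orth} and then \eqref{eq:margin}, we obtain
\begin{align*}
g_k+\beta\tr(Z_{k+1}\Pi_{k+1})&\le\tr(Z_k\Pi_k)+r_k+\tr(F_k^\top\Theta_kF_kP_k)+\beta\tr(Z_{k+1}W)\\
&\le\tilde\mu_k-\beta V_{k+1}(\Sigma_{k+1}).
\end{align*}
This is \eqref{eq:inv} at time $k+1$.

\emph{Constraint.} The variables $\mu_k$, $\iota_k$ and $g_k$ are functions of $\gamma_0,\dots,\gamma_{k-1}$. Since $\iota_k\ge0$ and $\EE_k\{\gamma_k\}\ge\lambda$, we have $\beta\EE_k\{\mu_{k+1}\}\le\mu_k-g_k$. Summing with weights $\beta^k$, and noting that $\mu_k\ge0$ by \eqref{eq:inv}, gives $G\le\mu_0=\epsilon$.

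\emph{Stability.} By compactness, $\|\Phi_\nu^n\|\le c\rho^n$ for all $\nu\in[0,\bar\nu]$. Any $n$ consecutive instants split into at most $\sqrt n+2$ intervals on which $\nu_k$ is constant. A product of $n$ consecutive matrices $\Phi_{\nu_k}$ therefore has norm at most $c^{\sqrt n+2}\rho^n$, which decays exponentially. Hence $\tr(X_k^\circ)\le c(1+\sum_{i=0}^k\rho^{k-i}\|\Sigma_i\|)$. Next,
\[
\tilde x_{k+1}=(A+BF_k)\tilde x_k+B(L_k-F_k)\tilde x_k+\zeta_{k+1}.
\]
The homogeneous part is exponentially stable, and $\EE_\gamma\{\|(L_k-F_k)\tilde x_k\|^2\}\le c\tr(X_k^\circ)$ by \eqref{eq:margin} and \eqref{eq:mpc}. Variation of constants and the Cauchy--Schwarz inequality give, for some $\rho_0\in(0,1)$,
\begin{equation}\label{eq:b}
\tr(X_k^\circ)+\EE_\gamma\{\|x_k\|^2+\|u_k\|^2\}\le c\,b_k,\qquad b_k:=1+\sum_{i=0}^k\rho_0^{k-i}\|\Sigma_i\| .
\end{equation}
By Lemma~\ref{lem:drift}, $\EE\{b_k\}$ is bounded uniformly over $k$ and $\Cl$.
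\end{proof}

\begin{rem}
Since $\Ber(\lambda)\in\Cl$, feasibility on $\Ber(\lambda)$ is necessary for the conclusion of Theorem~\ref{thm:main}. By Proposition~\ref{prop:feas}, strict feasibility is sufficient. In particular, under Assumption~\ref{as:basic} the theorem applies whenever the initial MPC problem of YCG is strictly feasible for the probability $\lambda$, because their predicted policies are admissible and have finite cost.
\end{rem}

\section{Strengthened cost bounds}\label{sec:cost}
We now compare the closed loop cost with $J^*$ as $\beta\to1$. A \emph{Markov channel} is a channel in $\Cl$ for which $\gamma_k$ is a function of the state $s_k$ of a stationary, irreducible and aperiodic finite Markov chain $\{s_k\}_{k\in\mathbb Z}$, with $\G_k=\sigma(s_i:i\le k)$. This covers Bernoulli losses, Markov losses of any finite order and hidden Markov losses. The controller does not know the chain or its size, and it does not observe $s_k$.

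\begin{assumption}\label{as:markov}
The channel is a Markov channel, and $(A,W^{1/2})$ is controllable.
\end{assumption}

\subsection{Averages of the error covariance}
Random Riccati recursions are known to forget their initial conditions \citep{bougerol,kar}. We need an exponential rate in the mean.

\begin{lem}\label{lem:forget}
Under Assumptions~\ref{as:basic} and~\ref{as:markov}, the covariance recursion has a stationary solution $(\Sigma_k^\infty,P_k^\infty)$, with $\Sigma_k^\infty$ measurable with respect to $\G_{k-1}$ and with finite mean $(\bar\Sigma,\bar P)$. For $k\ge t\ge0$,
\begin{gather}
\EE\{\|P_k-P_k^\infty\|\}\le c\rho^k,\label{eq:couple}\\
\|\EE_t\{\Sigma_k\}-\bar\Sigma\|+\|\EE_t\{P_k\}-\bar P\|\le c\rho^{k-t}(1+\|\Sigma_t\|).\label{eq:mix}
\end{gather}
Inequality \eqref{eq:mix} holds with the same constants for every initial covariance and for the stationary solution. Moreover $\bar P\preceq\bar P_\lambda$, where $\bar P_\lambda$ is the value of $\bar P$ on $\Ber(\lambda)$.
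\end{lem}
\begin{proof}
Let $(\Sigma_k^{[j]},P_k^{[j]})$ be the solution started from $0$ at time $j$. We first show that any solution with $\G_{j-1}$-measurable $\Sigma_j$ satisfies
\begin{equation}\label{eq:forget}
\EE_j\{\|P_k-P_k^{[j]}\|\}\le c\rho^{k-j}(1+\|\Sigma_j\|),\qquad k\ge j .
\end{equation}
Let $n$ be the state dimension. As $\Sigma_v\succ0$, the map $\mathcal P_\gamma$ preserves the range of its argument. By controllability there is thus $\varpi>0$ such that every composition of $n$ maps $\mathcal R_\gamma$ sends $0$ to a matrix $\succeq\varpi I$. These compositions are monotone and concave. So if $\Sigma_i^{[j]}\succeq(1-a_i)\Sigma_i$ with $a_i\in[0,1]$, then
\[
\Sigma_{i+n}^{[j]}\succeq(1-a_i)\Sigma_{i+n}+a_i\varpi I\succeq(1-a_{i+n})\Sigma_{i+n},\qquad a_{i+n}:=a_i(1-\varpi/\phi_{i+n}),
\]
where $\phi_i=\tr(\Xi\Sigma_i)\ge\|\Sigma_i\|$. By \eqref{eq:drift}, $\EE_i\{\phi_{i+n}\}\le\rho_1\phi_i+c_1$ for some $\rho_1<1$ and $c_1>0$. Let
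\[
c_2:=\frac{c_1^2}{(1-\rho_1)\varpi},\qquad \chi(x):=(1-\varpi/x)(x+c_2).
\]
The function $\chi$ is increasing and concave on $x>0$. Considering $x\le c_1/(1-\rho_1)$ and $x\geq c_1/(1-\rho_1)$ separately shows that $\chi(\rho_1x+c_1)<x+c_2$ for all $x\ge0$. The ratio of the two sides tends to $\rho_1$ as $x\to\infty$, so it is bounded above by some $\rho<1$. Jensen's inequality now gives
\[
\EE_i\{a_{i+n}(\phi_{i+n}+c_2)\}\le\rho\,a_i(\phi_i+c_2).
\]
Start with $a_i=1$ at the time $i\in[j,j+n)$ that is congruent to $k$ modulo $n$. Since $\mathcal P_\gamma$ is monotone, concave and zero at $0$, we have $0\preceq P_k-P_k^{[j]}\preceq a_kP_k\preceq a_k\phi_kI$. This proves \eqref{eq:forget}.

As $j\to-\infty$, $\Sigma_k^{[j]}$ increases, and its mean is bounded by Lemma~\ref{lem:drift}. The limit is the stationary solution, and \eqref{eq:couple} follows by applying \eqref{eq:forget} with $j=0$ to both solutions. For \eqref{eq:mix}, take $j=\lceil(k+t)/2\rceil$. By \eqref{eq:forget} and Lemma~\ref{lem:drift},
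\[
\EE_t\{\|P_k-P_k^{[j]}\|\}+\|\EE\{P_k^{[j]}\}-\bar P\|\le c\rho^{k-j}(1+\|\Sigma_t\|).
\]
Also $\EE_j\{P_k^{[j]}\}$ is a function of $s_{j-1}$ bounded by $c$, so geometric ergodicity gives $\|\EE_t\{P_k^{[j]}\}-\EE\{P_k^{[j]}\}\|\le c\rho^{j-t}$. This proves \eqref{eq:mix} for $P_k$, and the bound for $\Sigma_k$ follows from $\Sigma_{k+1}=AP_kA^\top+W$.

Finally, retain a packet that arrives at time $k$ with probability $\lambda/\EE_k\{\gamma_k\}$, using independent randomisation. The resulting channel is $\Ber(\lambda)$, and by monotonicity its covariances dominate the original ones. Hence $\bar P\preceq\bar P_\lambda$.
\end{proof}

Following \citet{gordin}, define $U_k:=\sum_{i\ge k}(\EE_k\{P_i\}-\bar P)$ and define $Y_k$ by
\begin{equation}\label{eq:gordin}
P_k-\bar P=Y_k+U_k-U_{k+1}.
\end{equation}
Then $\EE_k\{Y_k\}=0$, and $\|U_k\|\le c(1+\|\Sigma_k\|)$ by \eqref{eq:mix}. The same construction applied to the stationary solution gives stationary martingale differences $Y_k^\infty$.

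\subsection{Optimal cost for a known channel}
\begin{assumption}\label{as:scale}
The threshold is $\epsilon=\bar\epsilon\,T$, where $\bar\epsilon$ and $\bar\nu$ are fixed and satisfy
\[
d(\bar\nu,\bar P_\lambda)/\bar\nu<\bar\epsilon<d'(0,\bar P).
\]
\end{assumption}

Let $\bar W:=\bar\Sigma-\bar P\succeq0$ and $\bar X_\nu:=\sum_{i\ge0}\Phi_\nu^i\bar W(\Phi_\nu^i)^\top$. Since $\bar\Sigma=A\bar PA^\top+W$, we have
\begin{equation}\label{eq:dd}
d(\nu,\bar P)=\tr(S_\nu\bar W)+\tr\bigl((Q+\nu H^\top H)\bar P\bigr),\qquad
d''(\nu,\bar P)=-2\tr(K_\nu'^\top\Lambda_\nu K_\nu'\bar X_\nu)\le0 .
\end{equation}
By concavity, the left inequality of Assumption~\ref{as:scale} holds for all large $\bar\nu$ as soon as $d'(\nu,\bar P_\lambda)<\bar\epsilon$ for some $\nu$. It thus expresses strict feasibility on $\Ber(\lambda)$ in steady state. The right inequality says that the constraint is active on the actual channel.

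\begin{lem}\label{lem:decomp}
Under Assumptions~\ref{as:basic}--\ref{as:scale}, the equation $d'(\nu,\bar P)=\bar\epsilon$ has a unique solution $\nu_*\in(0,\bar\nu)$, and $h:=-d''(\nu_*,\bar P)>0$. Let the subscript $*$ denote evaluation at $\nu_*$. For large $T$ we have $J^*=O(T)$, and every admissible policy with $J<\infty$ satisfies
\begin{equation}\label{eq:decomp}
J-J^*=\nu_*(\epsilon-G)+\A+O(1+J/T),
\end{equation}
where $\A:=\sum_k\beta^k\EE\{\A_k\}$ and $\A_k:=\EE_\gamma\{\|u_k-K_*\tilde x_k\|_{\Lambda_*}^2\}$.
\end{lem}
\begin{proof}
Concavity, $d(0,\bar P)\ge0$ and $\bar P\preceq\bar P_\lambda$ give
\begin{equation}\label{eq:end}
d'(\bar\nu,\bar P)\le d(\bar\nu,\bar P)/\bar\nu\le d(\bar\nu,\bar P_\lambda)/\bar\nu<\bar\epsilon ,
\end{equation}
so a solution $\nu_*$ exists. Suppose that $h=0$. For $x$ in the range of $\bar W$, let $\xi_i:=\Phi_*^ix$ and $\tilde\xi_i:=\Phi_{\bar\nu}^ix-\xi_i$. By \eqref{eq:dd} we have $K_*'\xi_i=0$, that is, $B^\top S_*'\xi_{i+1}=0$. Since $\tilde\xi_{i+1}-\Phi_*\tilde\xi_i$ lies in the range of $B$, \eqref{eq:deriv} gives
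\[
\tilde\xi_i^\top H^\top H\xi_i=\tilde\xi_i^\top S_*'\xi_i-\tilde\xi_{i+1}^\top S_*'\xi_{i+1}.
\]
These terms sum to zero, so $x^\top S_{\bar\nu}'x=\sum_i\|H(\xi_i+\tilde\xi_i)\|^2\ge x^\top S_*'x$. Then $d'(\bar\nu,\bar P)\ge\bar\epsilon$ by \eqref{eq:dd}, contradicting \eqref{eq:end}. Hence $h>0$, and the solution is unique.

Take expectations in \eqref{eq:square} and sum with weights $\beta^k$. The terms $\EE\{\|x_k\|_{S_\nu}^2-\|x_{k+1}\|_{S_\nu}^2\}$ contribute $O(1+J/T)$, by summation by parts and \eqref{eq:detect}. With \eqref{eq:orth} and \eqref{eq:mix} we obtain, uniformly in $\nu\in[0,\bar\nu]$,
\begin{equation}\label{eq:lagr}
J+\nu G=T\,d(\nu,\bar P)+\sum_k\beta^k\EE\{\|u_k-K_\nu\tilde x_k\|_{\Lambda_\nu}^2\}+O(1+J/T).
\end{equation}
The policy $u_k=K_\nu\tilde x_k$ has $J=O(T)$ and, by \eqref{eq:g}, $G=Td'(\nu,\bar P)+O(1)$. As $h>0$, it is feasible for $\nu=\nu_*+c/T$ with $c$ large enough. By \eqref{eq:lagr} its cost is then $Td(\nu_*,\bar P)-\nu_*\epsilon+O(1)$. By \eqref{eq:lagr} with $\nu=\nu_*$, no feasible policy improves on this by more than $O(1)$. Thus $J^*=Td(\nu_*,\bar P)-\nu_*\epsilon+O(1)$, and \eqref{eq:decomp} follows.
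\end{proof}

\subsection{Closed loop cost}
The regret depends on the order $q$ for which the actual channel satisfies
\begin{equation}\label{eq:mom}
\sup_{k\ge0}\EE\{\|\Sigma_k\|^q\}<\infty .
\end{equation}
By Lemma~\ref{lem:drift}, this always holds for some $q>1$. It holds for all $q$ under the sure bound on $\Sigma_k$ used in Theorem~9 of YCG. Since $\Sigma_0^{[-k]}$ has the law of $\Sigma_k^{[0]}\preceq\Sigma_k$, condition \eqref{eq:mom} also gives $\Sigma_0^\infty\in L^q$. For $q>2$, define
\[
\sigma^2:=\EE\{\tr(\Gamma_*'Y_0^\infty)^2\},\qquad\kappa:=\frac{\sigma^2}{2h}.
\]
Interpolation between \eqref{eq:couple} and \eqref{eq:mom} shows that $\|P_k-P_k^\infty\|_{L^2}$ decays exponentially. The stationary version of \eqref{eq:gordin} therefore gives
\begin{equation}\label{eq:var}
\bigl\|\tr\bigl(\Gamma_*'(\hat P_t-\bar P)\bigr)\bigr\|_{L^2}=\sigma/\sqrt t+O(1/t).
\end{equation}
So $\sigma^2$ is the asymptotic variance of the estimated constraint rate $d'(\nu_*,\hat P_t)$.

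\begin{thm}\label{thm:upper}
Let Assumptions~\ref{as:basic}--\ref{as:scale} hold, and use the standard certificate with $\nu=\bar\nu$ and $N=0$, and a fixed $\bar c$. For all large $T$, condition \eqref{eq:init} holds, so that Theorem~\ref{thm:main} applies, and
\[
J-J^*\le\begin{cases}\kappa\log T+c&\text{if \eqref{eq:mom} holds with }q>2,\\[2pt] c\,T^{2-q}&\text{if \eqref{eq:mom} holds with }1<q<2.\end{cases}
\]
\end{thm}
\begin{proof}
We may assume $q\le3$. Let $\alpha:=\max\{1/2,1/q\}$, $t(k):=\lfloor\sqrt k\rfloor^2$, and
\[
e_k:=\mu_k/T-\bar\epsilon,\qquad\omega_t:=\|\hat P_t-\bar P\|,\qquad\eta_k:=k^\alpha(1+k/T)/T,\qquad B_T:=\max\{1,T^{2-q}\}.
\]
We use two standard facts. First, martingale differences $m_i$ that are bounded in $L^q$ satisfy $\|\max_{l\le k}|\sum_{i<l}m_i|\|_{L^q}\le ck^\alpha$, by the inequalities of Doob and \citet{burkholder}. With \eqref{eq:gordin} this gives $\|\omega_t\|_{L^q}\le c(1+t)^{\alpha-1}$. Second, for fixed $n\ge0$ and real $a\neq1$,
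\begin{equation}\label{eq:sums}
\sum_{k\ge1}\beta^kk^{-a}(1+k/T)^n=O(1+T^{1-a}),
\end{equation}
and for $a\ne1/2$ the same sum over perfect squares is $O(1+T^{1/2-a})$. We also note that $b_k$ in \eqref{eq:b} is $\G_{k-1}$-measurable and bounded in $L^q$, with
\begin{equation}\label{eq:bb}
b_{k+1}\le cb_k,\qquad\EE_j\{b_k\}\le c(1+\rho^{k-j}b_j)\quad(k\ge j).
\end{equation}

\emph{Step 1: the target gain is applied up to an exit time.} Choose $\delta>0$ such that both inequalities of Assumption~\ref{as:scale} hold with margin $3\delta$. By \eqref{eq:V} and by \eqref{eq:mix} on $\Ber(\lambda)$,
\begin{equation}\label{eq:Vbound}
\max\{V_k(\Sigma),V_k^0(\Sigma)\}\le(\bar\epsilon-3\delta)T+c(1+\|\Sigma\|).
\end{equation}
Thus \eqref{eq:init} holds for large $T$. The matrices of the certificate do not depend on $\beta$, so neither do the constants in \eqref{eq:b}. In particular $J=O(T)$, and for some constant $c_3$,
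\[
\tr(Z_k\Pi_k)+V_k^0(\Sigma_k)+\bar c\tr(X_k^\circ)\le(\bar\epsilon-3\delta)T+c_3b_k .
\]
Let $\tau$ be the first time $k$ at which $|e_k|>\delta$ or $c_3b_k>\delta T$. Then $\{\tau\le k\}\in\G_{k-1}$, and $\tau\ge1$ for large $T$. For $k<\tau$ the last display gives $\iota_k=0$ and $r_k=\bar c\tr(X_k^\circ)$. By induction and the choice of $\bar c$, for $k<\tau$ we have $X_k=X_k^\circ$, $L_k=K_{\nu_k}$ and $\beta\mu_{k+1}=\mu_k-g_k$. The last equation is equivalent to
\begin{equation}\label{eq:e}
(T-1)(e_{k+1}-e_k)=e_k+\bar\epsilon-g_k .
\end{equation}

\emph{Step 2: accuracy of the multiplier.} Let $t<\tau$ be a perfect square. Then
\begin{equation}\label{eq:nu1}
|d'(\nu_t,\bar P)-\bar\epsilon-e_t|\le c\,\omega_t .
\end{equation}
This is immediate if \eqref{eq:root} holds. If $\nu_t=0$, then $2\delta\le d'(0,\bar P)-\bar\epsilon-e_t\le c\omega_t$. The case $\nu_t=\bar\nu$ is symmetric, by \eqref{eq:end}. In both of these endpoint cases $\omega_t\ge1/c$. Since $d'(\cdot,\bar P)$ is monotone and $h>0$, \eqref{eq:nu1} implies
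\begin{equation}\label{eq:nu2}
|\nu_t-\nu_*|\le c\min\{1,|e_t|+\omega_t\}.
\end{equation}
Expanding \eqref{eq:root} at $\nu_*$ leaves a remainder $O(|\nu_t-\nu_*|^2+|\nu_t-\nu_*|\,\omega_t)$. With \eqref{eq:nu2} this gives
\begin{equation}\label{eq:nu3}
\bigl|h(\nu_t-\nu_*)-\tr\bigl(\Gamma_*'(\hat P_t-\bar P)\bigr)\bigr|\le c\bigl(|e_t|+\min\{\omega_t,\omega_t^2\}\bigr).
\end{equation}
In the endpoint cases \eqref{eq:nu3} holds because $\omega_t\ge1/c$.

\emph{Step 3: the exit time is large.} For $i<\tau$ and $t=t(i)$, substitute \eqref{eq:g} and \eqref{eq:gordin} into \eqref{eq:e}:
\begin{align*}
(T-1)(e_{i+1}-e_i)={}&[e_i-e_t]+[e_t+\bar\epsilon-d'(\nu_t,\bar P)]-[\tr(\Gamma_{\nu_t}'Y_i)]\\
&-\bigl[\tr\bigl(S_{\nu_t}'(\Pi_i-\Pi_{i+1})\bigr)+\tr\bigl(\Gamma_{\nu_t}'(U_i-U_{i+1})\bigr)\bigr].
\end{align*}
For $k\ge1$, sum each bracket over $i<\min\{l,\tau\}$, and take the $L^q$ norm of the largest absolute value over $l\le k$.
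\begin{itemize}
\item By \eqref{eq:e}, $|e_{j+1}-e_j|\le cb_j/T$ for $j<\tau$. As $i-t(i)\le2\sqrt i$, the first bracket contributes at most $ck^{3/2}/T$.
\item By \eqref{eq:nu1}, the second contributes at most $c\sum_{i<k}(1+t(i))^{\alpha-1}\le ck^\alpha$.
\item The third gives a martingale, because $\ind_{i<\tau}\Gamma_{\nu_t}'$ is bounded and $\G_{i-1}$-measurable. It contributes at most $ck^\alpha$.
\item The fourth telescopes between consecutive squares. Its sum is bounded by a constant times $\sum_{j\le\sqrt k}b_{j^2}+\max_{l\le k}b_l$, so it contributes at most $c(\sqrt k+k^{1/q})$.
\end{itemize}
Since $e_0=0$, it follows that
\begin{equation}\label{eq:emax}
\Bigl\|\max_{l\le\min\{k,\tau\}}|e_l|\Bigr\|_{L^q}\le c\,\eta_k .
\end{equation}
Markov's inequality gives $\PP\{\tau\le k\}\le c\eta_k^q+ckT^{-q}\le c\eta_k^q$. Hence, by \eqref{eq:sums},
\begin{equation}\label{eq:tau}
T\,\EE\{\beta^\tau\}=\sum_k\beta^k\PP\{\tau\le k\}\le cT^{1-q(1-\alpha)}\le cB_T .
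\end{equation}

\emph{Step 4: unused threshold and cost after the exit time.} If $\tau=\infty$, then $\mu_k$ is bounded and $\sum_k\beta^kg_k=\epsilon$. Otherwise $\sum_{k<\tau}\beta^kg_k=\epsilon-\beta^\tau\mu_\tau$, with $\mu_\tau\le\mu_{\tau-1}/\beta\le cT$ and $b_\tau\le cb_{\tau-1}\le cT$. Since $\A_k\le cb_k$, \eqref{eq:bb} and \eqref{eq:tau} give
\begin{equation}\label{eq:after}
(\epsilon-G)+\EE\Bigl\{\sum_{k\ge\tau}\beta^k\A_k\Bigr\}\le cT\,\EE\{\beta^\tau\}\le cB_T .
\end{equation}

\emph{Step 5: cost before the exit time.} The term $k=0$ is $O(1)$. Let $k\ge1$ and $t=t(k)$, so that $t\le k\le3t$, and put $\Delta_t:=\ind_{t<\tau}(\nu_t-\nu_*)$. From time $t$ to time $k$ the target gain is constant and $\G_{t-1}$-measurable. Unrolling the recursion for $X_k^\circ$ and using \eqref{eq:mix}, we find
\begin{equation}\label{eq:Xmix}
\|\EE_t\{X_k^\circ\}-\bar X_{\nu_t}\|\le c\rho^{k-t}b_t .
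\end{equation}
Step 1 gives $\ind_{k<\tau}\A_k\le\ind_{t<\tau}\tr((K_{\nu_t}-K_*)^\top\Lambda_*(K_{\nu_t}-K_*)X_k^\circ)$. By \eqref{eq:Xmix}, a Taylor expansion and \eqref{eq:dd},
\begin{equation}\label{eq:Ak}
\EE\{\ind_{k<\tau}\A_k\}\le\tfrac h2\EE\{\Delta_t^2\}+c\,\EE\{|\Delta_t|^3\}+c\rho^{k-t}\EE\{\Delta_t^2b_t\}.
\end{equation}
By \eqref{eq:nu2} and \eqref{eq:emax}, $\|\Delta_t\|_{L^q}\le c\bar\eta_t$, where $\bar\eta_t:=t^{\alpha-1}(1+t/T)^2$. As $\Delta_t$ is bounded and $q\le3$, H\"older's inequality gives
\[
\EE\{|\Delta_t|^3\}\le c\bar\eta_t^{\,q},\qquad\EE\{\Delta_t^2b_t\}\le c\,\EE\{|\Delta_t|^{q-1}b_t\}\le c\bar\eta_t^{\,q-1}.
\]
By \eqref{eq:sums}, the discounted sum of the second term in \eqref{eq:Ak} is $O(B_T)$. That of the third term is at most $c\sum_{j\geq1}\beta^{j^2}\bar\eta_{j^2}^{\,q-1}$. This is $O(1)$ if $q>2$. If $q<2$ it is $O(T^{1/2-(q-1)^2/q})$, and the exponent equals $2-q-(1/q-1/2)\le2-q$.

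It remains to sum the first term. If $q<2$, then $\EE\{\Delta_t^2\}\le c\bar\eta_t^{\,q}$ and the sum is $O(B_T)$. If $q>2$, use $\min\{\omega_t,\omega_t^2\}\le\omega_t^{q/2}$ in \eqref{eq:nu3}, together with \eqref{eq:var} and \eqref{eq:emax}. This gives $\|\Delta_t\|_{L^2}\le\sigma/(h\sqrt t)+c(t^{-q/4}+\eta_t)$. Since $1/t=1/k+O(k^{-3/2})$,
\[
\tfrac h2\EE\{\Delta_t^2\}\le\frac{\kappa}{k}+ck^{-1/2-q/4}+\frac cT(1+k/T)^3 .
\]
Now $\sum_{k\ge1}\beta^k/k=\log T$, and the other two terms have bounded discounted sums. Inserting these estimates and \eqref{eq:after} into \eqref{eq:decomp} completes the proof.
\end{proof}

\begin{rem}
Suppose that the channel is Bernoulli and that the scheme of YCG is told the true probability. Their cost bound $J_0$ is the cost of a feasible admissible policy whose input $u_k$ does not use $z_k$ beyond the prediction horizon. At those times $\A_k\ge\tr(\Gamma_*(\Sigma_k-P_k))$. For a fixed horizon, \eqref{eq:decomp} therefore gives $J_0\ge J^*+T\tr(\Gamma_*\bar W)-O(1)$. Unless $K_*\bar W=0$, the bound of Theorem~\ref{thm:upper} is thus lower than $J_0$ by an amount of order $T$. This compares the two guarantees for large $T$. We do not claim that our closed loop cost is the lower one for every $\beta$.
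\end{rem}

\begin{rem}
The function \eqref{eq:V} involves an average over loss sequences. A cheaper certificate is obtained by replacing $P_i$ in \eqref{eq:V} with the error covariance of the observer with the fixed gain $M$ of Assumption~\ref{as:basic}. Then $V_k$ is affine, is found from a Lyapunov equation, and satisfies \eqref{eq:certb} by \eqref{eq:joseph}. The proof of Theorem~\ref{thm:upper} uses the form of $V_k$ only through \eqref{eq:Vbound}. The theorem therefore holds for this certificate, with the same $\kappa$, if $\bar P_\lambda$ in Assumption~\ref{as:scale} is replaced by the limiting mean covariance of that observer on $\Ber(\lambda)$.
\end{rem}

\section{The price of robustness}\label{sec:lower}
This section shows that the logarithmic term is needed even if the channel is known up to one scalar parameter in an arbitrarily short interval.

Consider a Markov channel with $\EE_k\{\gamma_k\}>\lambda$. A \emph{direction} is a sequence $f_k=f(s_{k-m},\dots,s_k)$, with $m\ge1$, such that $\EE_k\{f_k\}=0$ and $I_f:=\EE\{f_0^2\}>0$. Let $\PP^\theta$ be the stationary law obtained by multiplying the conditional probability of $s_k$ given the past by $1+\theta f_k$. For small $|\theta|$ this is again a Markov channel in $\Cl$, with state $(s_{k-m+1},\dots,s_k)$. Define
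\[
\mathrm{Reg}(f,\bar\theta,T):=\inf\,\sup_{|\theta|\le\bar\theta}\,(J-J^*),\qquad
\kappa_f:=\frac{\bigl(\EE\{f_0\tr(\Gamma_*'Y_0^\infty)\}\bigr)^2}{2hI_f}.
\]
Here $J$ and $J^*$ are evaluated on $\PP^\theta$, and the infimum is over the admissible policies that satisfy $G\le\epsilon$ on every $\PP^\theta$ with $|\theta|\le\bar\theta$.

\begin{thm}\label{thm:lower}
Let Assumptions~\ref{as:basic}--\ref{as:scale} hold, with $\EE_k\{\gamma_k\}>\lambda$. For every direction $f$ and every sufficiently small $\bar\theta>0$,
\[
\liminf_{T\to\infty}\frac{\mathrm{Reg}(f,\bar\theta,T)}{\log T}\ge\kappa_f .
\]
If \eqref{eq:mom} holds with $q>2$ and $\kappa>0$, then $\sup_f\kappa_f=\kappa$.
\end{thm}
\begin{proof}
A dot denotes the derivative in $\theta$. The symbols $\nu_*$, $K_*$, $\Lambda_*$ and $h$ refer to $\theta=0$.

\emph{Step 1: sensitivity of the multiplier.} For small $|\theta|$ the chains have a common support and are uniformly geometrically ergodic, so the constants in Lemma~\ref{lem:forget} are uniform. Their stationary distributions are positive and smooth in $\theta$. The derivative of the log-likelihood of $(s_{-m},\dots,s_k)$ is
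\[
\ell_k=\ell_{-1}+\sum_{i=0}^kf_i^\theta,\qquad f_i^\theta:=f_i/(1+\theta f_i).
\]
Under $\PP^\theta$, the term $\ell_{-1}$ is bounded and centred, and the $f_i^\theta$ are bounded martingale differences. The derivative of $\EE^\theta\{P_k\}$ is $\EE^\theta\{P_k\ell_k\}$. By \eqref{eq:mix}, $\EE^\theta\{P_kf_{k-n}^\theta\}=O(\rho^n)$ and $\EE^\theta\{P_k\ell_{-1}\}=O(\rho^k)$. By \eqref{eq:couple}, for fixed $n$ the first of these converges to $\EE^\theta\{P_n^\infty f_0^\theta\}$ as $k\to\infty$, uniformly in $\theta$. The derivatives therefore converge uniformly, so $\bar P$ is continuously differentiable in $\theta$, and
\begin{equation}\label{eq:sens}
\dot{\bar P}(0)=\sum_{n\ge0}\EE\{f_0P_n^\infty\}=\EE\{f_0Y_0^\infty\}.
\end{equation}
It follows that Lemma~\ref{lem:decomp} holds uniformly for small $|\theta|$. Its multiplier $\nu(\theta)$ is continuously differentiable, with $\dot\nu(0)=\tr(\Gamma_*'\dot{\bar P}(0))/h$. In particular $\kappa_f=h\dot\nu(0)^2/(2I_f)$.

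\emph{Step 2: reduction to estimation.} Consider a policy that is feasible for all $|\theta|\le\bar\theta$. We may assume that its regret is at most $T$ for all such $\theta$. Then \eqref{eq:decomp} gives
\[
J-J^*\ge\A^\theta-c,\qquad\A^\theta:=\sum_k\beta^k\EE^\theta\{\|\tilde u_k\|_{\Lambda_{\nu(\theta)}}^2\},\qquad\tilde u_k:=u_k-K_{\nu(\theta)}\tilde x_k .
\]
Let $x_k^\nu:=\Phi_\nu^k\hat x_0+\sum_{i=0}^k\Phi_\nu^{k-i}\zeta_i$ be the estimate generated by the constant gain $K_\nu$, and set
\[
\hat\psi_k:=u_k-K_*\tilde x_k,\qquad\psi_k(\theta):=(K_{\nu(\theta)}-K_*)\,x_k^{\nu(\theta)},\qquad\xi_k:=K_*'x_k^{\nu_*}.
\]
As functions of the losses and the noise, $\hat\psi_k$ and $\xi_k$ do not depend on $\theta$. Moreover
\[
\hat\psi_k-\psi_k(\theta)=\tilde u_k+(K_{\nu(\theta)}-K_*)\sum_{i<k}\Phi_{\nu(\theta)}^{k-1-i}B\tilde u_i .
\]
Since $|\nu(\theta)-\nu_*|\le c\bar\theta$, Young's inequality gives
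\begin{equation}\label{eq:reduce}
\sum_k\beta^k\EE^\theta\{\|\hat\psi_k-\psi_k(\theta)\|_{\Lambda_*}^2\}\le(1+c\bar\theta)\,\A^\theta .
\end{equation}

\emph{Step 3: the information inequality.} Give $\theta$ the density $\varphi(\theta)=\bar\theta^{-1}\cos^2(\pi\theta/(2\bar\theta))$ on $[-\bar\theta,\bar\theta]$. Let $\bar\EE$ be the joint expectation, and put $\bar\ell_k:=\ell_k+\dot\varphi/\varphi$. Integration by parts in $\theta$ gives
$\bar\EE\{(\hat\psi_k-\psi_k)^\top\Lambda_*\xi_k\bar\ell_k\}=\bar\EE\{\dot\psi_k^\top\Lambda_*\xi_k\}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:vt}
\bar\EE\{\|\hat\psi_k-\psi_k\|_{\Lambda_*}^2\}\;\bar\EE\{\|\xi_k\|_{\Lambda_*}^2\bar\ell_k^2\}\ge\bigl(\bar\EE\{\dot\psi_k^\top\Lambda_*\xi_k\}\bigr)^2 .
\end{equation}
Below, $o(1)$ denotes a quantity that is independent of $T$ and of the policy, and that tends to zero when $k\to\infty$ and then $\bar\theta\to0$. The argument for \eqref{eq:Xmix}, together with \eqref{eq:dd}, gives
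\begin{equation}\label{eq:xi}
\EE_t^\theta\{\|\xi_k\|_{\Lambda_*}^2\}=h/2+O(\bar\theta)+O(\rho^{k-t}b_t),\qquad k\geq t .
\end{equation}
Both $x_k^\nu$ and its derivative in $\nu$ are uniformly bounded in $L^2$. Hence $\dot\psi_k=\dot\nu(0)\xi_k+o(1)$ in $L^2$, and the right side of \eqref{eq:vt} is $\dot\nu(0)^2h^2/4+o(1)$.

For the left side, take $t=k-\lfloor k^{1/4}\rfloor$. We have $|\ell_{t-1}|\le ck$ and $\EE^\theta\{\ell_{t-1}^2\}\le k(I_f+o(1))$. Conditioning on $\G_{t-1}$ and using \eqref{eq:xi}, we get
\[
\bar\EE\{\|\xi_k\|_{\Lambda_*}^2\ell_{t-1}^2\}\le k\bigl(hI_f/2+o(1)\bigr).
\]
Also $\bar\EE\{\|\xi_k\|_{\Lambda_*}^2(\bar\ell_k-\ell_{t-1})^2\}\le c(\sqrt k+\bar\theta^{-2})$. By Minkowski's inequality, the displayed bound therefore also holds with $\bar\ell_k$ in place of $\ell_{t-1}$. Thus \eqref{eq:vt} yields
\[
\bar\EE\{\|\hat\psi_k-\psi_k\|_{\Lambda_*}^2\}\ge(\kappa_f-o(1))/k .
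\]
Sum with weights $\beta^k$ and use \eqref{eq:reduce}. This bounds the lower limit in the theorem by $\kappa_f$ minus a quantity that vanishes with $\bar\theta$. Since $\mathrm{Reg}$ is nondecreasing in $\bar\theta$, the first claim follows.

\emph{Step 4: the least favourable direction.} The Cauchy--Schwarz inequality gives $\kappa_f\le\kappa$. Take $f_0:=\EE\{\tr(\Gamma_*'Y_0^\infty)\mid s_{-m},\dots,s_0\}$. By the Markov property, $\EE_0\{f_0\}=\EE\{f_0\mid s_{-m},\dots,s_{-1}\}=0$. For this choice $\kappa_f=I_f/(2h)$, and $I_f\to\sigma^2$ as $m\to\infty$ by martingale convergence.
\end{proof}

\begin{rem}
Suppose that \eqref{eq:mom} holds with $q>2$ on $\Ber(\lambda)$. By the coupling at the end of the proof of Lemma~\ref{lem:forget}, it then holds uniformly on $\Cl$. The constants in Theorem~\ref{thm:upper} and in \eqref{eq:var} are then uniform for small $|\theta|$, and \eqref{eq:var} shows that $\kappa$ is continuous in $\theta$. In this case, as $\bar\theta\to0$, the two theorems identify $\kappa$ as the exact local minimax constant.
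\end{rem}

\section{Scalar example}\label{sec:example}
Let $A=a>1$ and $B=C=D=H=1$, with $Q,R,W,\Sigma_v>0$. Let the channel be $\Ber(p)$, where $1-a^{-2}<\lambda<p<1$. Assumptions~\ref{as:basic} and~\ref{as:markov} hold, with $M=1$. Define $q^*>1$ by
\[
(1-p)\,a^{2q^*}=1 .
\]
An arrival gives $P_k\le\Sigma_v$, and $n$ subsequent losses raise the covariance to at most $ca^{2n}$. Hence \eqref{eq:mom} holds for every $q<q^*$.

Assumption~\ref{as:scale} can be met for every such $a$ and $p$. Indeed $K_\nu'\ne0$ by \eqref{eq:deriv}, so we can choose $\bar\epsilon$ strictly between $d'(1,\bar P)$ and $d'(0,\bar P)$. We then take $\bar\nu$ large and $\lambda$ close to $p$. The last step uses continuity of $\bar P$ in the arrival probability, which holds because the convergence in \eqref{eq:couple} is locally uniform.

\begin{thm}\label{thm:scalar}
Consider this example under Assumption~\ref{as:scale}.
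\begin{enumerate}[(i)]
\item If $q^*>2$, then $\kappa\ge\kappa_f>0$ for the direction $f_k=\gamma_k-p$. Logarithmic regret is thus unavoidable, in the sense of Theorem~\ref{thm:lower}, even if the channel is known to be Bernoulli.
\item If $q^*<2$, then for large $T$ every admissible policy that satisfies $G\le\epsilon$ on all channels in $\Cl$ has $J-J^*\ge T^{2-q^*}/c$ on $\Ber(p)$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) The channels $\PP^\theta$ are Bernoulli. We have $\Gamma_*'=(a^2-\Phi_*^2)S_*'>0$. By monotonicity each term of the sum in \eqref{eq:sens} is nonpositive, and the first is negative.

(ii) The idea is that the channel may deteriorate just once, during an unusually long burst of losses. We may assume $J\le J^*+T$. Let $n$ be the least integer with $a^{2n}\ge T$. For integers $t$ with $n<t\le T$, define
\[
\mathcal E_t:=\{\gamma_{t-n-1}=1,\ \gamma_{t-n}=\dots=\gamma_{t-1}=0\},\qquad\mathcal E:=\bigcup_t\mathcal E_t,\qquad\pi_T:=\sum_t\PP\{\mathcal E_t\}.
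\]
Then $\pi_T$ is of exact order $T^{1-q^*}$. Any two of the events $\mathcal E_t$ are disjoint or independent, so $\PP\{\mathcal E\}\ge\pi_T-\pi_T^2\ge\pi_T/2$ for large $T$.

Let $\varsigma$ be the first $t$ for which $\mathcal E_t$ occurs. Lowering the arrival probability to $\lambda$ at time $\varsigma$ gives a channel in $\Cl$. Its density with respect to $\Ber(p)$ is $1+\chi$, where
\[
\chi:=\ind_{\mathcal E}\,\frac{(p-\lambda)(p-\gamma_\varsigma)}{p(1-p)} .
\]
Let $\mathsf G:=\sum_k\beta^k\EE_\gamma\{x_k^2\}$. Feasibility on the modified channel gives
\begin{equation}\label{eq:slack}
\epsilon-G\ge\EE\{\chi\mathsf G\},
\end{equation}
where $G$ and all expectations refer to $\Ber(p)$.

Let $\mathsf G_*$ be the value of $\mathsf G$ under $u_k=K_*\tilde x_k$. For this policy, \eqref{eq:moments} reads
\[
\Pi_{k+1}=\Phi_*^2\Pi_k+(a^2-\Phi_*^2)P_k+W ,
\]
so every $\Pi_k$ is nonincreasing in each $\gamma_i$. On $\mathcal E$ we have $\Sigma_\varsigma\ge a^{2n}W\ge TW$. Changing $\gamma_\varsigma$ from $1$ to $0$ therefore raises $\mathsf G_*$ by at least $\beta^{T+1}(a^2-1)(TW-\Sigma_v)$. Hence $\EE\{\chi\mathsf G_*\}\ge T\pi_T/c$.

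In the other direction, $\mathsf G_*\le c(T+\sum_k\beta^kP_k)$. Conditioning on $\mathcal E_t$ does not affect $P_k$ for $k<t-n-1$. On $\mathcal E_t$, the values $P_{t-n-1},\dots,P_{t-1}$ and $\Sigma_t$ sum to at most $ca^{2n}\le cT$, and Lemma~\ref{lem:drift} controls the later values. So $\EE\{\mathsf G_*\mid\mathcal E_t\}\le cT$, and $\EE\{|\chi|\mathsf G_*\}\le cT\pi_T$.

The states under the two policies differ by $\sum_{i<k}\Phi_*^{k-1-i}(u_i-K_*\tilde x_i)$. By the inequalities of Minkowski and Young, $(\sqrt{\mathsf G}-\sqrt{\mathsf G_*})^2\le c\sum_k\beta^k\A_k$. Thus, for every $\delta\in(0,1)$,
\[
|\mathsf G-\mathsf G_*|\le\delta\,\mathsf G_*+\frac c\delta\sum_k\beta^k\A_k .
\]
Insert this into \eqref{eq:slack} with a small fixed $\delta$. We obtain $(\epsilon-G)+c\A\ge T\pi_T/c$. Both terms on the left are nonnegative and $\nu_*>0$, so \eqref{eq:decomp} gives $J-J^*\ge T^{2-q^*}/c-c$. The claim follows for large $T$.
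\end{proof}

For a given $q\in(1,2)$, we can choose $q^*$ arbitrarily close to $q$ from above. The exponent $2-q$ in Theorem~\ref{thm:upper} therefore cannot be reduced, and no moment condition of order less than two implies logarithmic regret. In this example the regret changes from logarithmic to polynomial at $(1-p)a^4=1$, although mean-square estimation requires only $(1-p)a^2<1$.

\section{Conclusion}\label{sec:conclusion}
This paper gives an output feedback MPC law that needs only a lower bound on the packet arrival probability. Under Assumption~\ref{as:basic} and strict feasibility at that bound, it is recursively feasible, meets the discounted constraint and is mean-square bounded on every channel in $\Cl$. On Markov channels, under Assumptions~\ref{as:markov} and~\ref{as:scale}, its regret as $\beta\to1$ is governed by the moments of the error covariance. Lower bounds match the constant in the logarithmic regime and the exponent in the polynomial regime. We have not determined the exact rate in the borderline case $q=2$, and we have not treated different discount factors in the cost and the constraint.

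\end{document}
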